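# SQUARE-ROOT AND CUBE-ROOT LAWS FOR MACHINE UNLEARNING NEAR CAPACITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unlearning without the retained data often damages the rest of a model or leaves the deleted data recoverable. We determine, in two settings and up to logarithmic factors, how much of this is unavoidable for models that use their bits efficiently. Our lower bounds hold on random data for every architecture, learner and unlearner, provided the unlearner sees only the forget set and a state of bounded entropy. First, suppose a model memorizes $\Theta(n)$ nats of $n$ noisy labels from a fixed alphabet and has $S$ nats of spare capacity. Erasing $k\le n/4$ labels, against an auditor who holds the retained data, raises the retained cross-entropy by an amount $K$ with $K+2S=\Omega(\min\{n,nk/S\})$. When inputs carry random identifiers, a sharded memory shows that the optimal value of $K+2S$ is $\widetilde\Theta(\sqrt{nk})$. Second, consider Gaussian mean estimation in dimension $d$ at a fixed signal-to-noise ratio and a fixed number of bits per coordinate, with $k/n$ small and $k\ge d\ge n/k$. Erasure to total variation error $\sqrt{k/n}$ forces a relative excess of $\widetilde\Theta((k/n)^{1/3})$ in population risk, before or after deletion, over the rate–distortion limit. All guarantees are information-theoretic.

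## 1 INTRODUCTION

Machine unlearning seeks to remove selected samples from a trained model. When the remaining training data are unavailable, the unlearner must work from the model and the samples to be removed. Two failures are common: performance on the retained data drops, or the forgotten information comes back. Siddiqui et al. (2025) found that, for many unlearning methods, fine-tuning on the retained data alone restores almost perfect accuracy on the forget set.

Anonymous (2027) proposed studying unlearning as a problem of *partial information*. On a constructed ReLU example, they prove that the retain and forget risks of deleting $k$ samples are $\Omega(k)$ and that the two objectives have different minimizers. For bounded losses, they also show that returning the original model has retain risk $O(k)$. Their conflict is therefore of the same order as the cost of doing nothing. They ask whether such limits extend to cross-entropy and population risk, how they depend on side information, how they relate to attacks, and which algorithms attain the Pareto front.

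We study these questions for random data and arbitrary models. The learner keeps a state of at most $B$ nats, which includes the weights and all side information. We measure forgetting by what an auditor can infer from the unlearned model together with the retained data. This differs from the prediction-based forget risk of Anonymous (2027). The change is needed because an unrestricted model can overwrite its outputs on the forgotten inputs without erasing anything.

Three quantities describe a model trained on $n$ labeled samples:

- The **gain** $G$ is the amount by which its training cross-entropy beats that of the Bayes predictor.
- The **spare capacity** is $S=B-G\ge0$.
- The **damage** $K$ is the increase in retained cross-entropy caused by unlearning.

For example, a model that interpolates $n$ fair random bits has $G=n\ln2$. For such a model, our first theorem says that erasing $k\le n/4$ labels requires

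$$K+2S\;\gtrsim\;\min\{n,\;nk/S\}.$$

If $S=O(\log n)$, erasing a single label costs $\Omega(n/\log n)$ nats on the other labels.

### 1.1 Our Contributions

**A square-root law for memorized labels (Sections 3 and 4).** Let $\rho=k/n\le1/4$, and let all conditional label probabilities be bounded below. If the information left about the forgotten labels is at most $(1-\alpha)\rho G$, then $K+2S\gtrsim\min\{\alpha G,\alpha^2\rho G^2/S\}$, up to factors logarithmic in $1/\alpha$ (Theorem 1). Under the same assumptions, suppose $B$ is large enough to hold all labels and $K+2S=o(\sqrt{nk})$. Then a computationally unbounded attacker who holds the retained data and the forgotten inputs recovers almost all forgotten labels (Theorem 2).

**A cube-root law for learned parameters (Section 5).** In a Gaussian estimation problem with a fixed number of bits per coordinate, either the original or the unlearned model has relative excess population risk $\Omega(\rho^{1/3})$ (Theorem 3). This assumes small $\rho$, $k\ge d\ge1/\rho$, and erasure to total variation error $\sqrt\rho$.

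**Matching upper bounds (Section 6).** When inputs carry random identifiers, a sharded memory attains the square-root law up to logarithms (Theorem 4). A quantizer that stores near-winning codewords attains the cube-root law up to logarithms (Theorem 5).

Both laws measure cost against the Shannon limit for the given state size. They do not force damage in a model with ample spare capacity. Appendix A discusses earlier work and the origins of our tools.

## 2 Preliminaries

Logarithms are natural and all spaces are standard Borel. The dataset $D$ has $n$ samples, and $D_J$ denotes those with indices in $J$. The request $F\subset[n]$ is a uniformly random set of size $k$, independent of training, with $1\le k\le n/4$. We write $\rho=k/n$, $D_f=D_F$ and $D_r=D_{F^c}$. Lower bounds for random requests also apply to schemes that must handle every request.

**Schemes.** A public seed $\omega$, independent of the data and the request, is known to the learner, the unlearner and the auditor. It may contain pretrained weights or codebooks. A *scheme with budget $B$* consists of two algorithms, both of which may use private randomness.

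1. The learner maps $(D,\omega)$ to a countably valued state $W$ with $H(W\mid\omega)\le B$. The original model is a function of $(W,\omega)$.
2. The unlearner maps $(W,F,D_f,\omega)$ to an output $Z$. The unlearned model is a function of $(Z,\omega)$.

There is no restriction on computation or on the size of $Z$. The scheme may depend on $n$, $k$ and the data distribution.

**Labeled data.** Except in the Gaussian problem of Section 5, the samples $(X_i,Y_i)$ are i.i.d. from a law $P$. The label set is finite with at least two elements, and $P(y\mid x)\ge p>0$ for all $x,y$. Let $H_0=H(Y_1\mid X_1)$, so that $p\le H_0\le\ln(1/p)$. We write $X$ for the list of all $n$ inputs.

A model is a conditional distribution $\phi(y\mid x)$, with cumulative loss $L(\phi;D_J)=-\sum_{j\in J}\ln\phi(Y_j\mid X_j)$. For the original model $\phi_W$ and the unlearned model $\phi_Z$, define

$$G=nH_0-\mathbb E L(\phi_W;D),\qquad S=B-G,\qquad K=\mathbb E\big[L(\phi_Z;D_r)-L(\phi_W;D_r)\big].$$

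We assume $G>0$ and $K<\infty$, and put $g=G/n$. For any hypothesis class containing the original model, $K$ is a lower bound on the expected retain-set excess risk.

The **leak** is

$$\Lambda=I(Y_F;Z\mid X,Y_{F^c},F,\omega).$$

Erasing the labels means $\Lambda=0$, as holds for retraining. The natural scale for $\Lambda$ is $\rho G$, the forget set's share of the gain. Appendix F bounds $\Lambda$ under certified removal.

Finally, let $\lambda_\phi(x,y)=\phi(y\mid x)/P(y\mid x)$, abbreviated to $\lambda_W$ or $\lambda_Z$. Then $\mathbb E_P\lambda_\phi=1$ and $\lambda_\phi\le1/p$. The squared Hellinger distance between two models on fresh inputs is

$$\mathrm{Hel}(\phi,\psi)=\big\|\sqrt{\lambda_\phi}-\sqrt{\lambda_\psi}\big\|_{L^2(P)}^2.$$

## 3 Decomposition of the Information Budget

The entropy of the state divides into information about labels, information about inputs, and private randomness. The gain accounts for at least $G$ nats of the first part, so the other two must fit in $S$. This remains true after part of the dataset is revealed. Proofs for this section are in Appendix B.

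Call a random set $J\subset[n]$ *symmetric* if its law is invariant under permutations and it is independent of $(D,W,\omega)$. For such a set, write $m=\mathbb E|J|$ and $\mathcal C=(\omega,J,D_{J^c})$.

**Lemma 1** (Budget decomposition). *For every symmetric $J$,*

$$H(W\mid\mathcal C)\le mg+S,\qquad I(W;X_J\mid\mathcal C)+H(W\mid D,\omega)\le S.$$

A state with small $S$ knows little about where the retained inputs lie. The unlearner therefore cannot change many predictions while avoiding those inputs.

**Lemma 2** (Changes cause damage). *We have $K\ge-S$ and*

$$(n-k)\,\mathbb E\,\mathrm{Hel}(\phi_W,\phi_Z)\le K+2S.$$

The main lemma compares two training runs on the same inputs. If they predict similarly on fresh inputs, then the first contains information about the labels of the second.

**Lemma 3** (Similar models share labels). *Let $(D,W)$ and $(D',W')$ be coupled training runs with the same seed, and let $J$ be symmetric for each. Suppose $X'=X$, $Y'_{J^c}=Y_{J^c}$ and $|J|\le\bar m$. For $\varepsilon\in(0,1/2]$ and $\tau=\ln(1/(p\varepsilon))$,*

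$$I(Y'_J;W\mid X_J,\mathcal C)\ge(1-2\varepsilon\tau)mg-\tau\big(2S+13\bar m\,\mathbb E\,\mathrm{Hel}(\phi_W,\phi_{W'})\big).$$

## 4 Lower Bounds on the Retain–Forget Tradeoff

We first describe the argument for $\Lambda=0$ and $G=\Theta(n)$. Run the unlearner, then resample the forgotten labels and the state from their posterior given the auditor's view. The result is another valid training run with $k$ fresh labels. By Lemma 2, its predictions have moved by $O((K+2S)/n)$.

After about $S/k$ repetitions, substantially more than $S$ labels are fresh. Lemma 3 then forces the predictions to have moved by a constant. Squared distances grow at most linearly along this chain, so $(S/k)(K+2S)/n\gtrsim1$. The repetitions occur only in the analysis, and the scheme itself needs to serve just one request.

For $\alpha\in(0,1]$, write $a(\alpha)=\alpha/\ln(e/\alpha)$. Division by $S=0$ is read as $+\infty$.

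**Theorem 1** (Square-root law). *There is $c=c(p)>0$ such that every scheme on the labeled data of Section 2 with $\Lambda\le(1-\alpha)\rho G$ satisfies*

$$K+2S\;\ge\;c\min\Big\{a(\alpha)G,\;\frac{a(\alpha)^2\rho G^2}{S}\Big\}.$$

*In particular, $K+2S\ge c\,a(\alpha)\sqrt\rho\,G$.*

When $S\le(c/4)a(\alpha)\sqrt\rho\,G$, the first bound holds for $K$ alone, with $c/2$ in place of $c$. In this range, using the budget more efficiently increases the unavoidable damage.

A large leak need not reveal individual labels. For example, the auditor might know a binary string only up to complementation. The next theorem rules this out when the budget can hold all labels. The *posterior attack* draws a guess for $Y_F$ from its conditional law given $(Z,X,Y_{F^c},F,\omega)$.

**Theorem 2** (Recovery from the retained data). *In the same setting, suppose $B\ge nH_0$. If the posterior attack misses an expected fraction $\alpha>0$ of the forgotten labels, then*

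$$K+2S\;\ge\;c\min\Big\{a(\alpha)n,\;\frac{a(\alpha)^2nk}{S}\Big\}$$

*for some $c=c(p)>0$. Hence, for fixed $p$, if $K+2S=o(\sqrt{nk})$ then the attack recovers an expected fraction $1-o(1)$ of the forgotten labels.*

Both theorems are proved in Appendix C.

## 5 Lower Bounds on the Population Risk

We next consider a model whose parameters each depend on all samples. Let

$$\theta\sim\mathcal N(0,I_d/n),\qquad X_i\mid\theta\sim\mathcal N(\theta,I_d)\quad\text{independently},$$

with squared loss $\|w-X_i\|^2$. The prior makes the signal and the sampling noise equally large. The budget is $B=rd$ for a fixed rate $r>0$, and we put $\sigma^2=e^{-2r}$.

The sufficient statistic $V=\sum_iX_i/\sqrt{2n}$ is standard Gaussian. Every estimator $w$ satisfies

$$2n\,\mathbb E\|w-\theta\|^2=d+\mathbb E\|V-\sqrt{2n}\,w\|^2.$$

For a model with budget $B$, the last term is at least the rate–distortion limit $d\sigma^2$. We therefore define the **excess risk**

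$$\mathsf E(w)=2n\,\mathbb E\|w-\theta\|^2-d(1+\sigma^2).$$

A scheme has **erasure error $\eta$** if there is a kernel $Q$ such that

$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(Z\mid D,F,\omega),\,Q(\cdot\mid D_r,F,\omega)\big)\le\eta.$$

The kernel is arbitrary, so the scheme need not imitate any prescribed retraining algorithm.

**Theorem 3** (Cube-root law). *For every $r>0$ there are $c,\rho_0>0$ such that the following holds. Suppose $\rho\le\rho_0$ and $k\ge d\ge1/\rho$. For every scheme with budget $rd$ and erasure error at most $\sqrt\rho$, the original and unlearned models satisfy*

$$\max\{\mathsf E(w_W),\mathsf E(w_Z)\}\ge c\,\rho^{1/3}d.$$

The exponent changes because resampling the forget set rotates $V$ by an angle of order $\sqrt\rho$, and successive rotations can be aligned. Suppose both excess risks are at most $\gamma d$. Erasure implies that each rotation changes only $O(\gamma d)$ nats of the state. Near-optimality implies that a total angle of order $\sqrt\gamma$ changes $\Omega(d)$ nats. Hence $\gamma\sqrt{\gamma/\rho}\gtrsim1$. The proof is in Appendix D.

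## 6 Upper Bounds: Algorithms That Attain the Laws

**Sharded memory.** The first scheme divides the inputs among shards and stores each shard's labels separately. The unlearner discards the shards touched by the request.

**Theorem 4** (Upper bound for labels). *Suppose each input contains an identifier that is uniform on $[0,1]$ and independent of the rest of the sample. Let $G\in(0,nH_0]$, $\alpha\in(0,1]$ and $\ell=1+\ln(1+G)$. For every integer $b\ge1$, there is a scheme with gain $G$ and*

$$\Lambda\le(1-\alpha)\rho G,\qquad S=(b+1)\ell,\qquad K\le\min\Big\{\alpha G,\frac{\alpha^2\rho G^2}{H_0b}\Big\}.$$

Together with Theorem 1, this determines the smallest possible damage, up to logarithmic factors, throughout the range $2\ell\le S\le(c/4)a(\alpha)\sqrt\rho\,G$. Taking $b=\lceil\alpha G\sqrt{\rho/\ell}\,\rceil$ gives $K+2S=O_p(\alpha G\sqrt{\rho\ell}+\ell)$. For $G=\Theta(n)$ and $\Lambda=0$, we obtain

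$$\sqrt{nk}\;\lesssim\;\inf(K+2S)\;\lesssim\;\sqrt{nk\log n}.$$

**Near-winner lists.** The second scheme quantizes $V$ in blocks. It also stores the few codewords that could become optimal after a deletion.

**Theorem 5** (Upper bound for Gaussian estimation). *Let $r>0$, $d\ge1/\rho$ and $\eta\in(0,1)$. There is a scheme with budget $rd$ and erasure error $\eta$ such that*

$$\max\{\mathsf E(w_W),\mathsf E(w_Z)\}\le C(r)\,d\,\big(\rho\ln^2(3d/\eta)\big)^{1/3}.$$

Both constructions are in Appendix E. Access to the retained data would remove both laws. One could then retrain a single shard, obtaining $\Lambda=K=0$ with $S=O(\log n)$. Likewise, one could requantize $V$ as a single block, obtaining excess risk $O(\rho d+\log d)$.

## 7 Discussion and Conclusion

Efficient storage conflicts with erasure from partial information. In the settings above, supporting the deletion of a fraction $\rho$ of the data costs about a $\sqrt\rho$ fraction of the gain for memorized labels. For a learned Gaussian parameter, it costs about a $\rho^{1/3}$ fraction of the risk.

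**Future directions.** (i) Can the logarithmic gaps be closed? (ii) How much spare capacity is needed for zero damage? Theorem 1 gives only the necessary condition $S=\Omega(\sqrt{nk})$ when $G=\Theta(n)$ and $\Lambda=0$. (iii) Does Theorem 3 hold for constant erasure error? (iv) For which architectures can the posterior attack be carried out efficiently, for example by fine-tuning? We prove no efficiency guarantee for it.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI model. The proofs have not been machine-checked.

## A Related Works

**Information needed for unlearning.** Anonymous (2027) is our starting point. Ghazi et al. (2023) and Cherapanamjeri et al. (2025) study the memory needed to solve a specified learning task after deletion. Radić et al. (2026) lower-bound memorization by the information in a given learner's retraining targets. We optimize over the architecture and the learner, prescribe no retraining target, and allow the unlearner to trade accuracy for erasure.

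**Storage of facts.** Random facts are a standard probe of model capacity (Allen-Zhu & Li, 2024). The closest lower bounds to Theorem 1 concern value-dynamic retrieval, which needs linear redundancy (Kuszmaul & Walzer, 2024; Hu et al., 2026). Those results concern error-free structures undergoing many updates. A single update can be recorded in a short patch, whereas our bound applies to a single erasure and permits errors on the retained data. Montanari & Mossel (2008) study the related tension between compression and sensitivity to input changes.

**Tools.** Linear growth of squared distances along reversible chains is the Markov type 2 property of Hilbert space (Ball, 1992). Chaining small Gaussian rotations follows Kindler & O'Donnell (2012). The instability of near-optimal quantizers is analogous to chaos in extremal Gaussian fields (Chatterjee, 2014). Sharding is a standard unlearning method (Bourtoule et al., 2021), and searching for a consistent hash function is a standard retrieval construction. Our base quantizer is the Poisson functional representation of Li & El Gamal (2018).

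## B Decomposition of the Information Budget

We use the Donsker–Varadhan inequality in the following form. Suppose $D_J$ is i.i.d. from $P$ given $\mathcal C$. Let $f(x,y)$ be a function that is bounded above and is determined by $\mathcal C$ and a random element $O$. Then

$$I(D_J;O\mid\mathcal C)\ge\mathbb E\sum_{j\in J}f(X_j,Y_j)-\mathbb E\big[|J|\ln\mathbb E_Pe^f\big].\tag{1}$$

### B.1 Proof of Lemma 1

By symmetry, $\mathbb E\sum_{j\in J}\ln\lambda_W(X_j,Y_j)=mg$, and the sum over $J^c$ has mean $(n-m)g$. Applying (1) to $D_{J^c}$, conditioned on $(\omega,J)$, with $f=\ln\lambda_W$ gives $I(W;D_{J^c}\mid\omega,J)\ge(n-m)g$. Therefore $H(W\mid\mathcal C)\le B-(n-m)g=mg+S$.

Next,

$$H(W\mid\mathcal C)=I(W;X_J\mid\mathcal C)+I(W;Y_J\mid X_J,\mathcal C)+H(W\mid D,\omega).$$

Entropy is at most cross-entropy, so the middle term is at least $mH_0-\mathbb EL(\phi_W;D_J)=mg$. This proves the second bound. □

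### B.2 Proof of Lemma 2

Take $J=F^c$. The output $Z$ is generated from $(W,\mathcal C)$, so Lemma 1 gives

$$I(D_J;W,Z\mid\mathcal C)=I(D_J;W\mid\mathcal C)\le(n-k)g+S.$$

Applying (1) with $f=\ln\lambda_Z$ gives $-K\le S$.

Now take $f=\frac12\ln(\lambda_W\lambda_Z)$. Its sum over $J$ has mean $(n-k)g-K/2$, and $\mathbb E_Pe^f=1-\frac12\mathrm{Hel}(\phi_W,\phi_Z)$. The second claim follows from (1) and $-\ln(1-x)\ge x$. □

### B.3 Proof of Lemma 3

Since $p,\varepsilon\le1/2$, we have $\tau>1$.

**A scalar inequality.** For $u,v>0$ with $q=\ln(u/v)\le\tau$,

$$u(e^{q/\tau}-1)-\frac{u-v}{\tau}\le13(\sqrt u-\sqrt v)^2.\tag{2}$$

Divide by $u$. The right side becomes $13(1-e^{-q/2})^2$. Since $e^x\le1+x+x^2$ for $x\le1$, the left side is at most

$$A=\frac{q-1+e^{-q}}{\tau}+\frac{q^2}{\tau^2}.$$

If $q=-z\le0$, comparing power series gives $e^z-1-z\le2(e^{z/2}-1)^2$ and $z^2\le4(e^{z/2}-1)^2$, which suffice. If $0\le q\le\tau$, then $A\le2\min\{q,1\}^2$, while $1-e^{-q/2}\ge(1-e^{-1/2})\min\{q,1\}$. As $2/(1-e^{-1/2})^2<13$, inequality (2) follows.

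**Upper bound on the shared information.** By the chain rule and Lemma 1,

$$I(W;W'\mid\mathcal C)\le I(W;D'_J\mid\mathcal C)+H(W'\mid D',\omega)\le I(W;Y'_J\mid X_J,\mathcal C)+S.\tag{3}$$

Here we used $X'_J=X_J$ and $H(W'\mid D',\omega)=H(W\mid D,\omega)$.

**Lower bound on the shared information.** Draw $\widetilde W$ from the law of $W$ given $(W',\mathcal C)$, conditionally independently of $D'_J$. Then $(\widetilde W,W',\mathcal C)$ has the law of $(W,W',\mathcal C)$. Define the functions

$$u=\varepsilon+(1-\varepsilon)\lambda_{W'},\qquad v=\varepsilon+(1-\varepsilon)\lambda_{\widetilde W},\qquad q=\ln(u/v).$$

Both $u$ and $v$ have $P$-mean one and take values in $[\varepsilon,1/p]$, so $|q|\le\tau$. Write $[f]=\mathbb E\sum_{j\in J}f(X_j,Y'_j)$. Concavity of the logarithm gives $[\ln u]\ge(1-\varepsilon)mg$.

The map $x\mapsto\sqrt{\varepsilon+(1-\varepsilon)x^2}$ is 1-Lipschitz. Integrating (2) against $P$ therefore yields

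$$\ln\mathbb E_P\big[ue^{q/\tau}\big]\le13\,\mathrm{Hel}(\phi_{\widetilde W},\phi_{W'}).$$

Also, $I(D'_J;W',\widetilde W\mid\mathcal C)=I(D'_J;W'\mid\mathcal C)\le mg+S$. Applying (1) with $f=\ln u+q/\tau$ gives

$$[q]\le\tau\big(\varepsilon mg+S+13\bar m\,\mathbb E\,\mathrm{Hel}(\phi_W,\phi_{W'})\big).$$

Finally, data processing and (1) with $f=\ln v$ give

$$I(W;W'\mid\mathcal C)\ge I(\widetilde W;D'_J\mid\mathcal C)\ge[\ln u]-[q].$$

Combining these bounds with (3) and $\tau>1$ proves the lemma. □

## C Lower Bounds: Proofs of Theorems 1 and 2

Write $\Delta=K+2S$, so that $\Delta\ge S\ge0$ by Lemmas 1 and 2. Constants $C$ in this appendix depend only on $p$.

### C.1 The resampling chain

Fix an integer $T$ with $1\le T\le1/(2\rho)$. Choose disjoint $k$-sets $F_1,\dots,F_{2T}$ uniformly at random, and condition for now on these batches and on $\omega$.

Define a Markov kernel $\Pi_i$ on pairs $(D,W)$ as follows. Run the unlearner on request $F_i$ to obtain $Z$. Then draw a new pair from the conditional law of $(D,W)$ given $(Z,X,Y_{F_i^c})$.

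If the old pair is a training run, then the old and new pairs are conditionally i.i.d. given this view. Thus $\Pi_i$ is reversible with respect to the law of a training run, and so is $\Pi=\frac1{2T}\sum_i\Pi_i$. The only data that $\Pi_i$ changes are the labels in $F_i$.

Start from a training run $(D,W)$ and apply $T$ kernels with independent uniform indices. Call the result $(D',W')$. Let $\Sigma$ denote the batches and the sequence of indices. Given $(\Sigma,\omega)$, every intermediate pair has the law of a training run. Each step is the only visit to its batch with probability at least $1-(T-1)/(2T)\ge1/2$.

Conditionally i.i.d. Hilbert-valued variables $\xi,\xi'$ satisfy $\mathbb E\|\xi-\xi'\|^2\le2\mathbb E\|\xi-\zeta\|^2$ for every $\zeta$ determined by the conditioning. Take $\xi=\sqrt{\lambda_W}$ and $\zeta=\sqrt{\lambda_Z}$. After averaging over the batches and the seed, Lemma 2 bounds the expected squared Hellinger length of one step by $2\Delta/(n-k)$.

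The operator $\Pi$ is a self-adjoint contraction, and $1-x^T\le T(1-x)$ on $[-1,1]$. Hence $I-\Pi^T\preceq T(I-\Pi)$. Applying this to each coordinate of $\sqrt{\lambda_W}$ in an orthonormal basis of $L^2(P)$ gives

$$\mathbb E\,\mathrm{Hel}(\phi_W,\phi_{W'})\le\frac{2T\Delta}{n-k}\le\frac{3T\Delta}{n}.$$

Set $\varepsilon=(p\alpha/24)^2$. Then $\tau\le C\ln(e/\alpha)$, and $\ln x\le\sqrt x$ gives $2\varepsilon\tau\le\sqrt p\,\alpha/12$. Let $J$ be either the union of the visited batches or the union of all batches. In both cases Lemma 3 applies with $\bar m=2Tk$, and

$$I(Y'_J;W\mid X_J,\mathcal C)\ge\Big(1-\frac{\sqrt p\,\alpha}{12}\Big)mg-\tau(2S+78T^2\rho\Delta).\tag{4}$$

### C.2 Proof of Theorem 1

Let $J$ be the union of the visited batches, so $m\ge Tk/2$. The final labels of a batch are drawn at its last visit.

Fix $\Sigma$. Given the whole history up to and including the current $Z$, the labels drawn at a visit to $F_i$ have conditional entropy

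$$H(Y_F\mid Z,X,Y_{F^c},\omega,F=F_i).$$

The batches are independent of the index sequence, and each is uniform. This entropy therefore averages to $kH_0-\Lambda$. Applying the chain rule in order of last visits gives

$$H(Y'_J\mid D,W,\omega,\Sigma)\ge\frac mk(kH_0-\Lambda).$$

Since $H(Y'_J\mid X_J,\mathcal C)=mH_0$, the left side of (4) is at most $m\Lambda/k\le(1-\alpha)mg$. Using $mg\ge T\rho G/2$ and writing $a=a(\alpha)$, we obtain

$$a\rho G\le C\Big(\frac ST+T\rho\Delta\Big)\qquad\text{for all integers }1\le T\le\frac1{2\rho}.\tag{5}$$

Choose $T=\max\{1,\lceil2CS/(a\rho G)\rceil\}$, so that $T\le\max\{1,4CS/(a\rho G)\}$.

- If $T>1/(2\rho)$, then $\Delta\ge S\ge aG/(8C)$.
- Otherwise, (5) gives $\Delta\ge aG/(2CT)$.

Both cases give the first claim, and we may take $c\le1$. The second claim follows from the first because $S\le\Delta$ and $\rho\le1$. □

### C.3 Proof of Theorem 2

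Let $J$ be the union of all batches, so $m=2Tk$. Let $J_0$ be the union of the visited batches and put $E=\{j:Y'_j\ne Y_j\}$. Then $E\subset J_0$ and $|J_0|\le m/2$.

Each step replaces the labels of its batch by the guess of the posterior attack. Counting only batches visited exactly once gives $\mathbb E|E|\ge\alpha kT/2=\alpha m/4$.

Given $O=(D,W,\omega,J)$, the law of $J_0$ is invariant under permutations of $J$. Hence, for each $A\subset J$,

$$\Pr(E=A\mid O)\le\Pr(A\subset J_0\mid O)\le2^{-|A|}.$$

It follows that

$$H(Y'_J\mid O)\ge H(E\mid O)\ge(\ln2)\,\mathbb E|E|\ge\alpha m/6.$$

The left side of (4) is therefore at most $mH_0-\alpha m/6$.

The assumption $B\ge nH_0$ gives $mg\ge mH_0-S$. Moreover, $g\le H_0\le p^{-1/2}$. Substituting into (4) yields

$$\alpha m/12\le\tau(3S+78T^2\rho\Delta).$$

This gives (5) with $n$ in place of $G$. The same choice of $T$ proves the stated bound, and $S\le\Delta$ then gives $\Delta\ge c\,a(\alpha)\sqrt{nk}$. □

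## D Population Risk: Proof of Theorem 3

All information quantities and conditional laws in this appendix are also conditioned on $\omega$. Constants $C$ depend only on $r$.

Let $\widehat V$ be any estimate of $V$ computed from a random element $O$. The Gaussian maximum-entropy bound and $\ln x\le x-1$ give

$$I(V;O)\ge\frac d2\ln\frac{d}{\mathbb E\|V-\widehat V\|^2}\ge B-\frac{\mathbb E\|V-\widehat V\|^2-d\sigma^2}{2\sigma^2}.\tag{6}$$

Suppose both excess risks are at most $\gamma d$, where $\gamma=c\rho^{1/3}$. We will choose $c$ small and then $\rho_0$ small, so we may assume $\gamma\ge\sqrt\rho$.

Put $u(W)=\mathbb E[V\mid W]$ and $z=\sqrt{2n}\,w_Z$. Both estimate $V$ with mean squared error at most $(\sigma^2+\gamma)d$. Define $v=\mathbb E\|u(W)\|^2/d$, which lies in $[1-\sigma^2-\gamma,1]$.

**Step 1: the two models are close.** In each coordinate, the squared correlation between $V$ and $\sum_{i\in F}X_i$ is $2\rho/(1+\rho)$. Therefore

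$$I(V;W,Z)\le B+I(V;D_f\mid F)=B+\frac d2\ln\frac{1+\rho}{1-\rho}\le B+2\rho d.$$

Apply (6) to $(u(W)+z)/2$ and use the parallelogram identity. This gives

$$\mathbb E\|u(W)-z\|^2\le4\gamma d+16\rho d\le20\gamma d.\tag{7}$$

**Step 2: erasure couples nearby runs.** Obtain $D'$ by redrawing $D_f$ from its conditional law given $D_r$, and let $V'$ be its sufficient statistic. Each coordinate of $V$ has conditional variance $\rho/(2-\rho)$ given $D_r$. Thus $(V,V')$ is a standard Gaussian pair with correlation

$$\cos\vartheta=1-\frac{\rho}{2-\rho},\qquad\text{where }\sqrt\rho\le\vartheta\le2\sqrt\rho.$$

Given $(D,D',F)$, maximally couple the unlearner's outputs $Z,Z'$. Then draw $W$ given $(Z,D,F)$ and $W'$ given $(Z',D',F)$. The erasure guarantee gives $\Pr(Z\ne Z')\le2\sqrt\rho$. Conditionally on $(D,D',F)$, the states $W$ and $W'$ have the learner's laws on $D$ and $D'$, respectively.

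The learner may use more of $D$ than $V$, so we must show that $W$ is nearly independent of $V'$ given $V$. We use the entropic Brascamp–Lieb inequality (see Lehec, 2013). It says that if orthogonal projections $P_i$ and weights $c_i\ge0$ satisfy $\sum_ic_iP_i=I$, then every law $\mu$ satisfies

$$\sum_ic_i\,\mathrm{KL}(P_i\mu\,\|\,P_i\mathcal N)\le\mathrm{KL}(\mu\,\|\,\mathcal N).$$

Here $\mathcal N$ is the standard Gaussian law and $P_i\mu$ denotes the image law.

The residual matrix $(X_i-\bar X)_i$ is standard Gaussian on $\mathbf1^\perp\otimes\mathbb R^d$ and is independent of $V$. Let $e_F$ be the unit vector in the direction $\mathbf1_F-\rho\mathbf1$. By permutation symmetry, $(n-1)\mathbb E_F[e_Fe_F^\top]$ is the identity on $\mathbf1^\perp$. Apply the inequality to the law of the residual matrix given $(W,V)$, and average. The result is

$$I\Big(W;\sum_{i\in F}X_i\;\Big|\;V,F\Big)\le\frac B{n-1}.$$

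Given $F$, the statistic $V'$ depends on $(D,W)$ only through $V$ and $\sum_{i\in F}X_i$. Since $d\le k$, we get

$$I(W;V'\mid V)\le\frac{B}{n-1}\le2r\rho.$$

Let $\pi_x$ be the law of $W$ given $V=x$. By Pinsker's inequality, the law of $W$ given $(V,V')$ is within expected total variation $\sqrt{r\rho}$ of $\pi_V$. The symmetric statement holds for $W'$.

Using maximal couplings, replace $(W,W')$ by a pair $(\widehat W,\widehat W')$ whose conditional marginals given $(V,V')$ are exactly $\pi_V$ and $\pi_{V'}$. Let $A$ be the event that this replacement changes the pair or that $Z\ne Z'$. Then $\Pr(A)\le C\sqrt\rho$.

Jensen's inequality gives

$$\mathbb E(\|u(W)\|^2-2d)_+\le\mathbb E(\|V\|^2-2d)_+\le\frac{\mathrm{Var}\|V\|^2}{4d}=\frac12.$$

Hence $A$ contributes at most $8d\Pr(A)+2$ to the mean squared distance between $u(\widehat W)$ and $u(\widehat W')$. Off $A$, compare both with $z$ using (7). Since $d\ge1/\rho$ and $\gamma\ge\sqrt\rho$,

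$$\mathbb E\|u(\widehat W)-u(\widehat W')\|^2\le C\gamma d.\tag{8}$$

**Step 3: close models have close states.** Draw $\widetilde W$ from the law of $\widehat W$ given $\widehat W'$, conditionally independently of $V'$. Because $u(\widehat W')=\mathbb E[V'\mid\widehat W']$, orthogonality and (8) give

$$\mathbb E\|V'-u(\widetilde W)\|^2\le d\sigma^2+C\gamma d.$$

By data processing and (6), $I(\widehat W;\widehat W')\ge I(\widetilde W;V')\ge B-C\gamma d$. Thus

$$H(\widehat W'\mid\widehat W)\le C\gamma d.\tag{9}$$

**Step 4: chaining rotations.** Let $U$ be a standard Gaussian independent of $V$, and set

$$V_j=\cos(j\vartheta)V+\sin(j\vartheta)U,\qquad N=\lceil2\sqrt\gamma/\vartheta\rceil,\qquad t=\sin(N\vartheta).$$

For small $\rho_0$, we have $\vartheta\le\sqrt\gamma$ and $N\vartheta\le3\sqrt\gamma\le\pi/2$. Hence $\gamma\le t^2\le9\gamma$ and $N\le3\sqrt{\gamma/\rho}$.

Each pair $(V_j,V_{j+1})$ has the law of $(V,V')$. Conditionally on $(V,U)$, glue the couplings of $\pi_{V_j}$ and $\pi_{V_{j+1}}$ from Step 2. This produces states $W_0,\dots,W_N$ such that $W_j$ has conditional law $\pi_{V_j}$ given $(V,U)$. Put $u_j=u(W_j)$. By (9) and the chain rule,

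$$H(W_N\mid W_0)\le CN\gamma d.$$

Since $W_N$ depends on $(V,U)$ only through $V_N$, we have $\mathbb E\langle u_N,V\rangle=\cos(N\vartheta)vd$. Using $1-\cos(N\vartheta)\le t^2$ gives

$$\mathbb E\|V-u_N\|^2\le(\sigma^2+\gamma+2t^2)d.\tag{10}$$

Apply (6) to $(u_0+u_N)/2$, noting that $I(V;W_0,W_N)\le B+CN\gamma d$. The parallelogram identity yields

$$\mathbb E\|u_N-u_0\|^2\le4(\gamma+t^2)d+CN\gamma d\le C\big(\gamma+c^{3/2}\big)d.\tag{11}$$

**Step 5: the endpoints must be far apart.** The vector $U$ is independent of $(V,W_0)$. By (6) and (10),

$$I(U;W_N\mid V,W_0)\le H(W_N\mid V)\le\frac{3t^2d}{2\sigma^2}.$$

Let $\xi=u_N-u_0$. Then $\mathbb E\langle\xi,U\rangle=tvd$. For every real $s$, the Donsker–Varadhan inequality gives

$$s\,\mathbb E\langle\xi,U\rangle-\frac{s^2}{2}\mathbb E\|\xi\|^2\le I(U;W_N\mid V,W_0).$$

Optimizing over $s$ yields $\mathbb E\|\xi\|^2\ge\sigma^2v^2d/3$. For small $\rho_0$, we have $v\ge(1-\sigma^2)/2$. This contradicts (11) once $c$ and $\rho_0$ are small enough in terms of $r$. □

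## E Upper Bounds

### E.1 Proof of Theorem 4

Split the digits of the identifier into independent uniform variables $U_0(x),U_1(x),\dots$. Put $\beta=G/(nH_0)$. Use $U_0$ to assign an input to each of $b$ small shards with probability $\alpha\beta/b$, and to one permanent shard with probability $(1-\alpha)\beta$. The remaining inputs are unassigned.

For $t\ge1$, use $U_t(x)$ to generate a label $\psi_t(x)$ with law $P(\cdot\mid x)$. For each shard, store the least $t$ such that $\psi_t$ fits all training samples in that shard. The model predicts $\psi_t(x)$ with probability one on the shard, and predicts $P(\cdot\mid x)$ on unassigned inputs. Its gain is $\beta nH_0=G$.

**Spare capacity.** Condition on the shard assignments, the labels, and the inputs without their identifiers. A shard's index $t$ is then geometric with mean $1/\prod_jP(Y_j\mid X_j)$, where the product runs over that shard. By Jensen's inequality, $\mathbb E\ln t\le s$, where $s$ is the shard's expected gain.

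For $s>0$, we have $\sum_{t\ge1}t^{-1-1/s}\le1+s$. Comparing with these weights bounds the entropy of $t$ by $s+1+\ln(1+s)\le s+\ell$. The case $s=0$ is trivial. Summing over shards shows that the budget $B=G+(b+1)\ell$ suffices.

**Leak and damage.** The unlearner deletes the index of every small shard containing a forgotten input, and predicts $P(\cdot\mid x)$ there. Given $(X,Y_{F^c},F)$, its output depends only on the forgotten labels in the permanent shard. Thus

$$\Lambda\le(1-\alpha)\beta kH_0=(1-\alpha)\rho G.$$

The retained samples in small shards have total expected gain at most $\alpha G$. Independently of these samples, each small shard is deleted with probability at most $\min\{1,k\alpha\beta/b\}$. Since $k\beta=\rho G/H_0$, the bound on $K$ follows. □

### E.2 Proof of Theorem 5

Put $\ell=\ln(3d/\eta)$ and $\chi=(\rho\ell^2)^{1/3}$. Constants depend only on $r$. We may assume that $\chi$ is below a small constant, since otherwise the zero model suffices. Set

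$$s=\lceil\ell/\chi\rceil,\qquad\kappa=9e^r\chi\le1.$$

Then $\rho s\ell\le2\chi^2$, $s\le2\chi^2d\le d$, and $\ln s\le\ell\le\chi s$. Divide the coordinates into blocks of size $s$. Predict zero on the fewer than $s$ remaining coordinates, at a cost of $O(\chi d)$.

**The quantizer.** Let $r'\in[r/2,r]$ be chosen below, and put $\varsigma^2=e^{-2r'}$. For each block, the seed contains a rate-one Poisson process $t_1<t_2<\cdots$ with independent marks $c_m\sim\mu=\mathcal N(0,(1-\varsigma^2)I_s)$. For $x\in\mathbb R^s$, let

$$\mu_x=\mathcal N\big((1-\varsigma^2)x,\;\varsigma^2(1-\varsigma^2)I_s\big),\qquad R_x=\frac{d\mu_x}{d\mu}.$$

The score of point $m$ is $t_m/R_x(c_m)$. Its logarithm is $\ln t_m+\|x-c_m\|^2/(2\varsigma^2)$, up to a term independent of $m$. Let $\mathsf q(x)$ be the mark with the smallest score.

By the Poisson mapping theorem, the ordered scores $\Gamma_1<\Gamma_2<\cdots$ form a rate-one Poisson process. Their marks are i.i.d. from $\mu_x$ and independent of the scores. In particular, $\mathsf q(x)\sim\mu_x$. The gaps $\ln(\Gamma_j/\Gamma_1)$ for $j\ge2$ have mean measure $e^y\,dy$ on $(0,\infty)$.

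Let $x$ be a block of $V$. The learner stores, in score order, the index of every point with gap at most $\kappa$. It also stores each gap, rounded down to a multiple of $e^{-\ell}$. The expected list length is $e^\kappa$. The original model on the block is $\mathsf q(x)/\sqrt{2n}$, and $\mathbb E\|x-\mathsf q(x)\|^2=s\varsigma^2$.

**Entropy.** Give an entry with index $m$ the weight $(1+t_m)^{-1-1/s}/(4se^\ell)$, and give a list the product of its entries' weights. There are at most $2e^\ell$ rounded gaps, and $\int_0^\infty(1+t)^{-1-1/s}dt=s$. By the Poisson factorial moment formula, the lists of $j$ distinct indices have expected total weight at most $2^{-j}$.

Gibbs' and Jensen's inequalities therefore bound the entropy of the stored list, given the seed, by its expected negative log-weight. For a point with score $\Gamma_j$ and mark $c$,

$$\ln(1+t_m)\le\Gamma_j+\ln(1+R_x(c)).$$

The listed scores have expected sum $O(1)$, because $\kappa\le1$. When $x$ is standard Gaussian and $c\sim\mu_x$, we have $\mathbb E\ln R_x(c)=sr'$ and $\mathbb E[1/R_x(c)]=1$. Hence $\mathbb E\ln(1+R_x(c))\le sr'+\ln2$.

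The entropy per block is thus at most $e^\kappa(sr'+C\ell)\le s(r'+C_1\chi)$. Choose $r'=r-C_1\chi$. Then the total entropy is at most $rd$, and $\varsigma^2\le\sigma^2+C\chi$.

**Unlearning.** Let $h$ be the corresponding block of $\sum_{i\in F}X_i/\sqrt{2n}$. The target $\mathsf q(x-h)$ depends only on $D_r$ and the seed. Replacing $x$ by $x-h$ adds $\langle h,c_m\rangle/\varsigma^2$ to each log-score, up to a common term. The unlearner adds these quantities to the stored gaps and outputs only the best listed mark, divided by $\sqrt{2n}$.

This procedure can miss the target in three ways.

1. *The shift is large.* The coordinates of $h$ are i.i.d. centered Gaussians with variance at most $\rho$. A chi-square variable with $s$ degrees of freedom exceeds $s+2\sqrt{s\ell}+2\ell$ with probability at most $e^{-\ell}$ (Laurent & Massart, 2000). Hence $\Pr(\|h\|^2>5\rho s)\le e^{-\ell}$.

2. *An unlisted point overtakes the old winner.* Condition on $(x,h)$ with $\|h\|^2\le5\rho s$. The changes in log-score are i.i.d. Gaussians with variance $\nu^2\le5e^{2r}\rho s$, so $8\nu^2\le\kappa^2/\ell\le\kappa$. The expected number of overtaking unlisted points is at most
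$$\int_\kappa^\infty e^{y-y^2/(4\nu^2)}dy\le\int_\kappa^\infty e^{-y^2/(8\nu^2)}dy\le\frac{4\nu^2}{\kappa}e^{-\kappa^2/(8\nu^2)}\le e^{-\ell}.$$

3. *Rounding changes the winner.* The ratio of the two smallest scores at $x-h$ is uniform on $[0,1]$. Their log-scores are therefore within $e^{-\ell}$ of each other with probability at most $e^{-\ell}$.

A union bound over blocks gives failure probability at most $3de^{-\ell}=\eta$. This proves the erasure guarantee.

**Risk after unlearning.** The output is a listed mark. The list is selected by the scores alone, so

$$\mathbb E\sum_{\text{listed }m}\|x-c_m\|^2=e^\kappa s\varsigma^2\le s(\sigma^2+C\chi).$$

This bounds the error of the output, including on the failure event. Summing over blocks gives excess risk $O(\chi d)$ for both models. □

## F Connections to Privacy Definitions

Certified removal (Guo et al., 2020), with the public seed known to the auditor, bounds the leak in Theorem 1.

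**Proposition 1.** *Suppose there is a kernel $Q$ such that, for all $D,F,\omega$ and all measurable $E$,*

$$\Pr(Z\in E\mid D,F,\omega)\le e^\epsilon Q(E\mid D_r,F,\omega)+\delta.$$

*Then $\Lambda\le\epsilon+1+\delta k\ln(1/p)$.*

*Proof.* Condition on $(X,Y_{F^c},F,\omega)$, and put

$$\iota(y,z)=\ln\frac{\Pr(Y_F=y\mid Z=z)}{\Pr(Y_F=y)}\le k\ln(1/p).$$

If $Z$ is instead drawn from $Q$ independently of $Y_F$, then $\mathbb Ee^\iota=1$. Markov's inequality and the hypothesis give $\Pr(\iota>\epsilon+t)\le e^{-t}+\delta$ under the true law. Integrating over $0\le t\le k\ln(1/p)$ proves the claim. □

Thus, when $G=\Theta(n)$ and $k$ exceeds a sufficiently large constant, the bound $K+2S=\Omega(\sqrt{nk})$ holds even if $\delta$ is a small constant and $\epsilon$ is a small constant multiple of $k$.
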